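\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\scp}[2]{\left\langle#1,\,#2\right\rangle}

\title{A Short Proof of Correctness for the\\ Sparseness-Enforcing Projection Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparseness can be imposed on a vector by moving it to the nearest point with prescribed $L_1$ and $L_2$ norms.
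Thom and Palm proved that finitely many alternating projections onto a simplex and onto spheres solve this non-convex problem exactly.
This paper gives a short, elementary proof of their theorem for all inputs, including the statement on uniqueness.
The tool is one loop invariant: after a suitable non-negative multiple of the working vector is subtracted from the input, the remainder is maximal in every coordinate still in use.
On termination, optimality follows in one line.
The argument also shows that the known condition for uniqueness is necessary, covers Hoyer's original algorithm, and yields differentiability of the projection almost everywhere.
\end{abstract}

\section{Introduction}
Many learning methods benefit when only a few entries of their weight vectors or internal representations are nonzero.
Projection onto a level set of a sparseness measure gives direct control over this property.
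Since such level sets are not convex, the classical theory of alternating projections does not certify the algorithms used for them, and a separate argument is required.

\subsection{Level Sets of Hoyer's Sparseness Measure}
\citet{Hoyer2004} rates the sparseness of a nonzero vector $x\in\R^n$, $n\geq 2$, by the number $\sigma(x):=(\sqrt n-\norm{x}_1/\norm{x}_2)/(\sqrt n-1)$.
Fixing both norms fixes $\sigma$.
Throughout, let $0<\lambda_2\leq\lambda_1\leq\sqrt n\lambda_2$ and
\[
  S:=\{s\in\R^n \mid \norm{s}_1=\lambda_1,\ \norm{s}_2=\lambda_2\},\qquad D:=S\cap\R^n_{\geq 0}.
\]
Hoyer gave an iterative method for finding nearest points in $D$, which was analyzed in a special case by \citet{Theis2005}.
\citet{Thom2013} designed a faster method based on simplex projections and proved it correct for every input.
This theorem is the main theoretical result of their work, and the basis for their use of the projection as a transfer function in neural networks.

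\subsection{Contributions of this Paper}
The contribution is a simpler proof of that theorem.
The original proof shows that no step of the algorithm changes the set of nearest points, and must therefore determine on which face of a simplex these unknown points lie.
Here, nothing is proved about unknown nearest points.
The residuals of the steps are added up, and their sum certifies that the output is at least as good as any competitor.

Section~\ref{sect:algorithms} states the algorithm, the theorem and some consequences.
Section~\ref{sect:related} compares the proof with earlier ones, and Section~\ref{sect:conclusions} concludes.
The complete proof consists of Appendix~\ref{sect:notation} and Appendix~\ref{sect:proof}, and uses no result from the literature.
The consequences are derived in Appendix~\ref{sect:consequences} and Appendix~\ref{sect:analytical}.

\section{Algorithms for the Sparseness Projection}
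\label{sect:algorithms}
As nearest points need not be unique, projections are treated as sets.
\begin{definition}
For $x\in\R^n$ and $\varnothing\neq M\subseteq\R^n$, the set of minimizers of $\norm{y-x}_2$ over $y\in M$ is denoted by $\proj_M(x)$.
A singleton is identified with its element.
\end{definition}
It suffices to project onto $D$.
Indeed, the nearest points to $x$ in $S$ are the maximizers of $\scp{x}{q}$ over $q\in S$.
With absolute values taken entrywise, $\abs{q}\in D$ and $\scp{x}{q}\leq\scp{\abs{x}}{\abs{q}}$, with equality exactly when $x_iq_i\geq 0$ for all $i$.
Hence $\proj_S(x)$ arises from $\proj_D(\abs{x})$ by restoring the signs of $x$, where either sign is allowed if $x_i=0$.
This reduction is due to \citet{Hoyer2004}.

\subsection{Alternating Projections}
The notation follows \citet{Thom2013}.
Write $e_1,\dotsc,e_n$ for the standard basis, $e$ for its sum, and $\supp(a):=\{i\mid a_i\neq 0\}$.
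A hyperplane, a hypercircle and a simplex are given by
\[
  H:=\{a\in\R^n\mid e^Ta=\lambda_1\},\qquad
  L:=\{a\in H\mid\norm{a}_2=\lambda_2\},\qquad
  C:=H\cap\R^n_{\geq 0},
\]
so that $D=L\cap C$.
For a nonempty index set $I\subseteq\{1,\dotsc,n\}$, put
\[
  H_I:=\{a\in H\mid\supp(a)\subseteq I\},\quad
  L_I:=L\cap H_I,\quad
  m_I:=\frac{\lambda_1}{\abs{I}}\sum_{i\in I}e_i,\quad
  \rho_I:=\lambda_2^2-\frac{\lambda_1^2}{\abs{I}}.
\]
The subscript is dropped when $I=\{1,\dotsc,n\}$.

\begin{algorithm}[ht]
  \caption{The alternating projections of \citet{Thom2013}.}
  \label{alg:proj}
  \KwIn{$x\in\R^n$ and $0<\lambda_2\leq\lambda_1\leq\sqrt n\lambda_2$.}
  \KwOut{The final value of $s$.}
  $r:=\proj_H(x)$ and $I:=\{1,\dotsc,n\}$\nllabel{l:H}\;
  pick $s\in\proj_L(r)$\nllabel{l:L}\;
  \While{$s$ has a negative entry}{
    $r:=\proj_C(s)$ and $I:=\supp(r)$\nllabel{l:C}\;
    pick $s\in\proj_{L_I}(r)$\nllabel{l:LI}\;
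  }
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~2]{Thom2013}}]
\label{thm:main}
Let $x\in\R^n$.
Whichever points are picked, Algorithm~\ref{alg:proj} is well-defined, terminates, and returns a point $p\in\proj_D(x)$.
If $r\neq m$ after line~\ref{l:H} and $r\neq m_I$ after every execution of line~\ref{l:C}, then $p$ is the only element of $\proj_D(x)$.
\end{theorem}

The proof shows that after each pick there is a number $\gamma\geq 0$ for which
\begin{center}
\emph{$x-\gamma s$ attains its largest entry at every index in $I$.}
\end{center}
As an illustration, let $\lambda_1=1$, $\lambda_2^2=5/8$ and $x=(1,0,-1)^T$.
The algorithm stops with $I=\{1,2\}$ and $p=(\frac34,\frac14,0)^T$, and $x-2p=(-\frac12,-\frac12,-1)^T$.
The number $\gamma$ also measures by how much the output beats other feasible points:

\begin{corollary}
\label{cor:sharp}
Let $\lambda_1<\sqrt n\lambda_2$, and let $\gamma$ be the product of the numbers $\norm{r-m_I}_2/\sqrt{\rho_I}$ over all executions of lines~\ref{l:L} and~\ref{l:LI}. Then:
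\begin{enumerate}
\item $\norm{q-x}_2^2\geq\norm{p-x}_2^2+\gamma\norm{q-p}_2^2$ for all $q\in D$.
\item The condition for uniqueness in Theorem~\ref{thm:main} is necessary as well as sufficient.
\end{enumerate}
\end{corollary}

\subsection{The Optimized Variant and Hoyer's Original Algorithm}
\label{sect:variants}
The optimized variant of \citet[Algorithm~3]{Thom2013} sorts $x$ in descending order once and undoes the permutation at the end.
In between, it stores only the first $\abs{I}$ entries and carries out the projections on these.
When $r=m_I$, it picks a point of $L_I$ whose stored entries are sorted.

The method of \citet{Hoyer2004} is Algorithm~\ref{alg:proj} with line~\ref{l:C} replaced by
\[
  I:=\{i\in I\mid s_i\geq 0\},\quad\text{followed by}\quad r:=\proj_{H_I}(s).
\]
Here, too, any point of $L_I$ may be picked when $r=m_I$.

\begin{corollary}
\label{cor:variants}
The following holds:
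\begin{enumerate}
\item Every run of the optimized variant is, up to the sorting permutation, a run of Algorithm~\ref{alg:proj}.
\item Theorem~\ref{thm:main} is valid for Hoyer's method.
\end{enumerate}
\end{corollary}

\subsection{Differentiability}
Gradient-based learning needs the derivative of the projection.
If $\lambda_1=\sqrt n\lambda_2$ or $\lambda_1=\lambda_2$, then $D$ consists of $m$ or of the vertices of $C$, respectively, and the projection is locally constant at every point with distinct entries.
For the other cases, let $Q_J$ be the matrix of the orthogonal projection onto the subspace $H_J-m_J$.
It subtracts from the entries in $J$ their mean and sets all other entries to zero.

\begin{theorem}[{\citealp{Thom2013,Thom2013b}}]
\label{thm:diff}
Let $\lambda_2<\lambda_1<\sqrt n\lambda_2$.
Outside a closed null set, $\proj_D$ is single-valued and infinitely differentiable.
With $p:=\proj_D(x)$ and $J:=\supp(p)$, its derivative there is
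\[
  \frac{\partial\proj_D(x)}{\partial x}
  =\frac{\sqrt{\rho_J}}{\norm{Q_Jx}_2}\left(Q_J-\frac{1}{\rho_J}(p-m_J)(p-m_J)^T\right).
\]
\end{theorem}
Since signs are locally constant off the coordinate hyperplanes, $\proj_S$ is differentiable almost everywhere as well.

\section{Related Work}
\label{sect:related}
This section first discusses earlier analyses of the iteration, and then work that characterizes the projection by multipliers.

\subsection{Analyses of the Alternating Projections}
The strategy of showing that each step preserves the set of solutions goes back to \citet{Theis2005}.
\citet[Appendix~C]{Thom2013} carried it out in general, in their statements 13 to~30.
Their central step is that a point of a face of $C$ with norm less than $\lambda_2$ has its projections onto $D$ on that face.
It rests on an eleven-part lemma about successive projections onto faces, an exchange of coordinates, and the intermediate value theorem.
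Two further lemmas transport the solution set through an iteration and into a space of lower dimension.
No other complete proof of Theorem~\ref{thm:main} is known to the present author.
The proof below needs none of these steps.
It shares with the original the radial formula for projections onto $L_I$, and the observation that the simplex projection decreases both the support and the norm.

Closest in spirit is the work of \citet{Thom2015}.
Building on the correctness of the algorithm, they use a loop invariant to show that the projection, when unique, is a positive multiple of $\max(x-\alpha e,0)$ for some $\alpha\in\R$.
For $\gamma>0$, the invariant used here reduces to this representation on termination.
It differs in expressing $x$ through the working vector rather than the other way around.
Hence no threshold has to be tracked, and no division by $\gamma$ occurs.
The case $r=m_I$, in which the output need not have the above form, is just the case $\gamma=0$ and requires no argument of its own.

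\citet{Shao2019} use a similar recursion for a simplex with a ball removed, and relate it to the Karush--Kuhn--Tucker conditions.
For the simplex alone, the repeated removal of negative coordinates is due to \citet{Michelot1986}.

\subsection{Characterizations by Multipliers}
\citet{Potluru2013} and \citet{Thom2013b} derive the form of the projection from Lagrange multipliers.
\citet{Liu2019} use Lagrangian duality and also treat non-unique projections.
They obtain the multipliers from a case analysis of a piecewise quadratic function.
These works lead to sorting or root-finding methods rather than to a proof for Algorithm~\ref{alg:proj}.

Lemma~\ref{lem:certificate} below is weak duality written out directly, with $\gamma$ in the role of $1+\mu$ in \citet{Liu2019}.
The first part of Lemma~\ref{lem:simplex} is the usual optimality condition for simplex projections \citep[see][]{Wang2013}.
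Reading projection residuals as dual variables is familiar from the method of \citet{Dykstra1983} for convex sets.
What is added here is that the residuals of Algorithm~\ref{alg:proj} all lie in one cone, so that the algorithm itself supplies the multipliers.

Theorem~\ref{thm:diff} is known, and is included because it follows from the same lemma.
Differentiability almost everywhere in fact holds for the projection onto any nonempty closed subset of $\R^n$ \citep{Asplund1973}.

\section{Conclusions}
Alternating projections are exact for the sparseness projection because of two monotonicity properties of the simplex step.
It shrinks the support, so earlier residuals stay maximal on the remaining coordinates.
It also shrinks the norm, so the next step moves away from the barycenter and leaves a residual of the same kind.
Correctness, the exact condition for uniqueness and the derivative all follow from the sum of these residuals.

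\appendix
\section{Notation and Prerequisites}
\label{sect:notation}
Let $I$ be a nonempty index set.
Every $a\in H_I$ satisfies $\scp{a}{m_I}=\lambda_1^2/\abs{I}=\norm{m_I}_2^2$, and therefore
\begin{equation}
\label{eq:pyth}
  \norm{a-m_I}_2^2=\norm{a}_2^2-\lambda_1^2/\abs{I}.
\end{equation}
Thus $L_I$ is the sphere in $H_I$ with center $m_I$ and squared radius $\rho_I$.
If $\rho_I>0$, then $\abs{I}>\lambda_1^2/\lambda_2^2\geq 1$, so $H_I$ has positive dimension and $L_I\neq\varnothing$.
Projection onto a sphere is radial, so in this case all $r\in H_I$ and $u\in\proj_{L_I}(r)$ satisfy
\begin{equation}
\label{eq:radial}
  r=cu+(1-c)m_I,\qquad\text{where } c:=\norm{r-m_I}_2/\sqrt{\rho_I}.
\end{equation}
This includes $r=m_I$, where $c=0$ and $u\in L_I$ is arbitrary.

Finally, let
\[
  N_I:=\{v\in\R^n\mid v_i=\max\nolimits_jv_j\text{ for all }i\in I\}.
\]
This set contains $m_I$ and all real multiples of $e$, and it is closed under addition and under multiplication by non-negative numbers.
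Moreover, $J\subseteq I$ implies $N_I\subseteq N_J$.

\section{Proof of Correctness of Algorithm~\ref{alg:proj}}
\label{sect:proof}
The first lemma is a sufficient condition for optimality.

\begin{lemma}
\label{lem:certificate}
Let $x\in\R^n$, $p\in D$ and $\gamma\geq 0$ with $x-\gamma p\in N_{\supp(p)}$.
Then $p\in\proj_D(x)$, and $p$ is the only projection if $\gamma>0$.
\end{lemma}
\begin{proof}
Let $v:=x-\gamma p$ and $q\in D$.
Both $p$ and $q$ are non-negative with sum $\lambda_1$, hence $\scp{v}{p}=\lambda_1\max_jv_j\geq\scp{v}{q}$.
Together with $\norm{p}_2=\norm{q}_2$, this gives
\begin{equation}
\label{eq:growth}
  \norm{q-x}_2^2-\norm{p-x}_2^2=2\scp{x}{p-q}\geq 2\gamma\scp{p}{p-q}=\gamma\norm{q-p}_2^2,
\end{equation}
which implies both claims.
\end{proof}

The second lemma contains all that is needed about line~\ref{l:C}.

\begin{lemma}
\label{lem:simplex}
Let $s\in L_I$ have a negative entry, let $r:=\proj_C(s)$ and $J:=\supp(r)$. Then
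\begin{equation}
\label{eq:step}
  s-r\in N_J,\qquad J\subsetneq I,\qquad\norm{r}_2<\lambda_2.
\end{equation}
\end{lemma}
\begin{proof}
Let $v:=s-r$, and suppose that $v_j>v_i$ for some $i\in J$ and some $j$.
For small $\varepsilon>0$, the point $r+\varepsilon(e_j-e_i)$ lies in $C$, and its squared distance to $s$ is $\norm{v}_2^2-2\varepsilon(v_j-v_i)+2\varepsilon^2<\norm{v}_2^2$.
This contradicts the choice of $r$, so $v\in N_J$.

As $v\neq 0$ and $e^Tv=0$, the largest entry of $v$ is positive.
Hence $s_i>r_i>0$ for all $i\in J$.
It follows that $\norm{r}_2<\norm{s}_2=\lambda_2$, and that $J$ is a subset of $I$ which misses the negative entry of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho=0$, then $L=D=\{m\}$ and the algorithm returns $m$.
Let $\rho>0$.
The claim is that after each pick
\begin{equation}
\label{eq:invariant}
  s\in L_I\quad\text{and}\quad x-\gamma s\in N_I,
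\end{equation}
where $\gamma\geq 0$ is the product of the factors $c$ from~\eqref{eq:radial} over the picks made so far.
After line~\ref{l:L} this holds because $x-cs=(x-r)+(1-c)m$ is a multiple of $e$.

Assume~\eqref{eq:invariant} on entering the loop, and let $r:=\proj_C(s)$ and $J:=\supp(r)$.
By~\eqref{eq:pyth} and~\eqref{eq:step}, $\norm{r-m_J}_2^2<\rho_J$.
Hence $\rho_J>0$, a point $u\in\proj_{L_J}(r)$ can be picked, and its factor in~\eqref{eq:radial} satisfies $0\leq c<1$.
Now
\[
  x-\gamma cu=(x-\gamma s)+\gamma(s-r)+\gamma(1-c)m_J.
\]
The first term lies in $N_I\subseteq N_J$, and the other two are non-negative multiples of elements of $N_J$.
So~\eqref{eq:invariant} holds for the new values $u$, $J$ and $\gamma c$.

Since $I$ shrinks in every iteration, the loop ends, and it ends with a point $p\in D$ satisfying $\supp(p)\subseteq I$.
By~\eqref{eq:invariant}, Lemma~\ref{lem:certificate} applies and gives $p\in\proj_D(x)$.
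Under the condition of the theorem every factor $c$ is positive, so $\gamma>0$ and the projection is unique.
\end{proof}

\section{Proof of Corollary~\ref{cor:sharp} and Corollary~\ref{cor:variants}}
\label{sect:consequences}
Both statements are read off from the preceding proof.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(a) This is~\eqref{eq:growth}.

(b) Suppose that $r=m_I$ before some pick.
As shown above, $\rho_I>0$ and $\abs{I}\geq 2$.
For each $i\in I$ one has $\norm{m_I}_2<\lambda_2\leq\norm{\lambda_1e_i}_2$.
The segment from $m_I$ to $\lambda_1e_i$ therefore contains a point of $D\cap L_I$, and this point has its unique largest entry at $i$.
Since $\proj_{L_I}(m_I)=L_I$, each of these $\abs{I}$ distinct points may be picked, and is then returned.
By Theorem~\ref{thm:main}, all of them lie in $\proj_D(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
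(a) The first projection onto $H$ is a shift and keeps the entries sorted.
Each pick keeps the entries in $I$ sorted, by~\eqref{eq:radial} if $r\neq m_I$ and by choice otherwise; the case $\rho=0$ is trivial.
Suppose that $I=\{1,\dotsc,d\}$ and $s_1\geq\dots\geq s_d$ on entering the loop.
By Lemma~\ref{lem:simplex}, $r=\proj_C(s)$ lies in $C\cap H_I$, so it is also the simplex projection computed from the stored entries alone.
Further, $s-r\in N_{\supp(r)}$ means that $r=\max(s-te,0)$, where $t$ is the largest entry of $s-r$.
Thus the surviving entries again form a sorted initial segment, and the claim follows by induction.

(b) The proof of Theorem~\ref{thm:main} uses only that line~\ref{l:C} produces an index set $J$ and a point $r\in H_J$ satisfying~\eqref{eq:step}.
In Hoyer's method, $J=\{i\in I\mid s_i\geq 0\}$ is a nonempty proper subset of $I$, and $r_i=s_i-t$ for $i\in J$, where $t:=(\sum_{i\in J}s_i-\lambda_1)/\abs{J}>0$.
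The entries of $s-r$ equal $t$ on $J$ and are non-positive elsewhere, so $s-r\in N_J$.
Finally,
\[
  \lambda_2^2\geq\sum_{i\in J}(r_i+t)^2=\norm{r}_2^2+2t\lambda_1+\abs{J}t^2>\norm{r}_2^2.\qedhere
\]
\end{proof}

\section{Analytical Properties of the Projection}
\label{sect:analytical}
The idea is that for almost every input, the condition of Lemma~\ref{lem:certificate} survives small perturbations with the same support.

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
For every index set $J$ with $\rho_J>0$, define
\[
  \gamma_J(y):=\frac{\norm{Q_Jy}_2}{\sqrt{\rho_J}}\qquad\text{and}\qquad
  t_J(y):=\frac{1}{\abs{J}}\Big(\sum_{i\in J}y_i-\lambda_1\gamma_J(y)\Big).
\]
Let $R$ consist of all $y\in\R^n$ that have two equal entries, or satisfy $y_j=t_J(y)$ for some such $J$ and some $j\notin J$.
As $t_J(y)$ does not depend on $y_j$, the set $R$ is a finite union of graphs of continuous functions.
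It is therefore a closed null set.

Let $x\notin R$, let $p$ be an output of Algorithm~\ref{alg:proj}, and let $J:=\supp(p)$.
By~\eqref{eq:invariant}, $x-\gamma p$ lies in $N_J$ and is thus constant on $J$, which gives $Q_Jx=\gamma(p-m_J)$.
This vector is nonzero, because $\lambda_2<\lambda_1$ forces $\abs{J}\geq 2$ and the entries of $x$ are distinct.
Hence $\rho_J=\norm{p-m_J}_2^2>0$ and $\gamma=\gamma_J(x)>0$.
For $y$ near $x$, put
\[
  f(y):=m_J+\sqrt{\rho_J}\,\frac{Q_Jy}{\norm{Q_Jy}_2}\in L_J,
\]
so that $f(x)=p$.
The vector $y-\gamma_J(y)f(y)$ has the entry $t_J(y)$ at each index in $J$, and the entry $y_j$ at each $j\notin J$.

At $y=x$ this vector lies in $N_J$, so $x_j\leq t_J(x)$ for $j\notin J$, and the inequalities are strict because $x\notin R$.
By continuity they persist near $x$, and so does positivity of the entries of $f(y)$ in $J$.
Lemma~\ref{lem:certificate} then shows that $\proj_D(y)=f(y)$ in a neighborhood of $x$.
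The function $f$ is infinitely differentiable there, and differentiating it gives the stated formula because $Q_Jx/\norm{Q_Jx}_2=(p-m_J)/\sqrt{\rho_J}$.
\end{proof}

\end{document}
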